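\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Traps for trace maximization]{Traps for trace maximization on nearly diagonalizable tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine how far below the maximal trace the Jacobi-type algorithms of Begovi\'{c} Kova\v{c} and Perkovi\'{c} can be trapped.
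For $n=4^m$ we find open sets of $n\times n\times n$ tensors, arbitrarily close to an orthogonally diagonalizable tensor with maximal trace $n$, on which the alternating algorithm with the identity or the sign-normalized HOSVD initialization stays arbitrarily close to trace $\sqrt n$.
Up to a factor $2+o(1)$, no local maximizer of any third-order tensor loses more.
For the symmetry-preserving algorithm on third-order tensors, the worst loss at a local maximizer that no plane rotation improves has exact order $n^{3/4}$. It is attained on nearly diagonalizable tensors built from projective planes.
For tensors of order $d\geq4$ and dimension $n\geq4$ the loss of both algorithms is unbounded.
\end{abstract}

\maketitle

\section{Introduction}

Orthogonal diagonalization of tensors is a basic step in blind source separation, and it is commonly carried out by Jacobi-type methods~\cite{Be21,LUC18,LUC19,MMVL08}.
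For a tensor $\calA\in\R^{n\times n\times\cdots\times n}$ of order $d\geq3$, Begovi\'{c} Kova\v{c} and Perkovi\'{c}~\cite{BP21}, following an idea from~\cite{MMVL08}, maximize the function
\begin{equation}\label{problem}
f(U_1,\ldots,U_d)=\tr(\calA\times_1U_1^T\times_2U_2^T\cdots\times_dU_d^T)
\end{equation}
over orthogonal matrices. Their alternating least squares (ALS) algorithm \cite[Algorithm~3.1]{BP21} applies optimal plane rotations in one mode at a time. Their structure-preserving algorithm \cite[Algorithm~4.1]{BP21} rotates all modes of a symmetric tensor together, and its objective is
\begin{equation}\label{symproblem}
f_s(U)=f(U,\ldots,U).
\end{equation}

The convergence theorems of~\cite{BP21} assert that the accumulation points are stationary. The experiments there suggest more: with a small pivot threshold, the ALS algorithm diagonalizes the diagonalizable test tensors. One would like to have a theorem saying that the computed trace is close to the maximum, at least when the tensor is close to a diagonalizable one. Here we show that there is no such theorem, and we find the order of the best guarantee that does hold at stable points.

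By a \emph{stable point} we mean a local maximizer that cannot be improved by any single rotation of the algorithm. Let $f^*$ and $f_s^*$ be the maxima of~\eqref{problem} and~\eqref{symproblem}. Denote by $\rho(n,d)$ the least constant such that $f^*\leq\rho(n,d)f$ at all stable points of all tensors, and by $\rho_s(n,d)$ its analogue for $f_s$. We are going to prove that
\begin{align}
\tfrac13\sqrt n\leq\rho(n,3)&\leq\tfrac{n}{n-2}\,(2\sqrt n+5), && n\geq4, \label{main1}\\
\tfrac1{256}\,n^{3/4}\leq\rho_s(n,3)&\leq15\,n^{3/4}, && n\geq7, \label{main2}\\
\rho(n,d)=\rho_s(n,d)&=\infty, && n\geq4,\ d\geq4. \label{main3}
\end{align}
If $n$ is a power of four, the lower bound in~\eqref{main1} improves to $\sqrt n$.

The main point is that losses of the worst order occur on inputs that look easy. All lower bounds for the ALS algorithm hold on open sets of tensors \emph{arbitrarily close} to a tensor whose diagonal form has $n$ ones on the diagonal. They hold for every pivot strategy and threshold, and for both initializations from~\cite{BP21}, with the HOSVD signs chosen to make the diagonal nonnegative. For $d=3$ and $n=4^m$ the squared relative off-norm stays near $1-1/n$, although it could be made nearly zero. The order $n^{3/4}$ is attained, for infinitely many $n$, at relative distance $O(n^{-1/4})$ from a diagonalizable tensor. We also show that the structure-preserving algorithm can lose a factor of order $\sqrt n/\ln n$ from a random starting point, with probability tending to one.

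The closest earlier results concern symmetric tensors. Boumal~\cite{Bou24} and Jin~\cite{Jin26} proved that, for the fourth-order identity tensor, every non-optimal stationary point of $f_s$ has a direction of positive curvature. By compactness, a sufficiently small perturbation of that tensor has only nearly optimal local maximizers. Our examples show that this strict saddle property fails for~\eqref{problem} in every order $d\geq3$ when $n\geq4$. They also contrast with the robustness of greedy methods on nearly diagonalizable tensors~\cite{MHG17}. For the sum of squares of the diagonal, Li, Usevich and Comon~\cite{LUC19} separated stationary, Jacobi-optimal and locally optimal points, and Yang~\cite{Yang21} proved approximation bounds for a different, HOSVD-based algorithm. We know of no published bound on the value of a local maximizer of~\eqref{problem} for general tensors.

We borrow three ideas. Rank-two test directions for the Hessian appear in~\cite{LUC19,Jin26}. Averaging second-order conditions against a global maximizer is used for semidefinite programs in~\cite{MMMO17}. The orthogonal matrices associated with projective planes were studied as almost Hadamard matrices in~\cite{BNZ12}.

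Section~\ref{sec:notation} fixes the notation and gives a criterion for trapping the iterates. The examples for the two algorithms are constructed in Sections~\ref{sec:als} and~\ref{sec:sym}. The matching upper bounds are proved in Section~\ref{sec:opt}, and two instances are evaluated in Section~\ref{sec:numerical}.

\section{Preliminaries and notation}\label{sec:notation}

We identify a tensor $\calS$ with its multilinear form $\calS(x_1,\ldots,x_d)$. Its \emph{trace} is $\tr(\calS)=\sum_r\calS_{r\ldots r}$, and $\off^2(\calS)=\|\calS\|^2-\|\diag(\calS)\|^2$. The Euclidean and the Frobenius norm are written as $\|\cdot\|$, the spectral norm as $\|\cdot\|_2$, and the sum of singular values as $\|\cdot\|_*$. The vector of ones is $\one$, and $J=\one\one^T$. The entrywise product is denoted by $\circ$. Since $V\circ W$ is a submatrix of $V\otimes W$,
\begin{equation}\label{schur}
\|V\circ W\|_2\leq1,\quad V,W\in O_n.
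\end{equation}

The \emph{identity tensor} is $\calI=\sum_re_r\otimes\cdots\otimes e_r$. A tensor is \emph{orthogonally equivalent} to $\calI$ if it has the form $\calI\times_1V_1\cdots\times_dV_d$ with $V_l\in O_n$. Such a tensor has norm $\sqrt n$, so $f^*=n$ by the Cauchy--Schwarz inequality.

A \emph{step} of the ALS algorithm replaces one matrix $U_l$ by $U_lR(p,q,\phi)$, where $R(p,q,\phi)$ is the rotation in the coordinate plane $(p,q)$ and $\phi$ maximizes $f$. A step of the structure-preserving algorithm does the same with $U$ and $f_s$. A \emph{run} is any sequence of steps. Thus, statements about all runs cover all pivot strategies and all values of the threshold $\eta$ from~\cite{BP21}. The core tensors along a run are denoted by $\calA^{(k)}$.

The \emph{identity initialization} is $U_l=I$. In the \emph{HOSVD initialization}, $U_l$ consists of the left singular vectors of the mode-$l$ matricization $A_{(l)}$, ordered by decreasing singular values. Their signs are free, and we always choose them so that the diagonal of $\calA^{(0)}$ is nonnegative. This gives the largest starting trace.

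A fixed point of either algorithm that attracts all nearby starting points is stable. Indeed, it is a local maximizer by monotonicity, and at a stationary point every pivot pair passes the threshold test of~\cite{BP21}.

Now let $d=3$, and let $\calS$ be the core tensor at $(U_1,U_2,U_3)$. Set
$$\sigma_r=\calS_{rrr},\quad (M_1)_{pr}=\calS_{prr},\quad (M_2)_{pr}=\calS_{rpr},\quad (M_3)_{pr}=\calS_{rrp}.$$
For skew-symmetric $X,Y,Z$ we have
$$f(U_1e^{tX},U_2e^{tY},U_3e^{tZ})=\sum_r\calS(e^{tX}e_r,e^{tY}e_r,e^{tZ}e_r).$$
The first derivative at $t=0$ is $\langle M_1,X\rangle+\langle M_2,Y\rangle+\langle M_3,Z\rangle$. Hence, the point is stationary exactly when $M_1,M_2,M_3$ are symmetric. The second derivative is then
\begin{align}
H(X,Y,Z)&=2B_3(X,Y)+2B_2(X,Z)+2B_1(Y,Z)\nonumber\\
&\qquad-Q_{M_1}(X)-Q_{M_2}(Y)-Q_{M_3}(Z),\label{hessian}
\end{align}
where
\begin{align*}
Q_M(X)&=\tr(MX^TX), & B_3(X,Y)&=\sum_r\calS(Xe_r,Ye_r,e_r),\\
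B_2(X,Z)&=\sum_r\calS(Xe_r,e_r,Ze_r), & B_1(Y,Z)&=\sum_r\calS(e_r,Ye_r,Ze_r).
\end{align*}
In the symmetric case we drop the subscripts of $M_l$ and $B_l$. The second derivative of $f_s$ is $3(2B(X,X)-Q_M(X))$.

We return to general $d$. Let $\Gamma$ be the finite group of tuples $(PD_1,\ldots,PD_d)$, where $P$ is a permutation matrix and $D_l$ are diagonal sign matrices with $D_1\cdots D_d=I$. In the symmetric case we also require $D_1=\cdots=D_d$. Right multiplication by an element of $\Gamma$ only permutes the diagonal of the core tensor. We say that the identity is a \emph{trap} for $\calA_0$ if it is a strict local maximizer and every step from it ends in $\Gamma$. A trap is a stable point. The next lemma justifies the name, and it does not rely on any convergence theorem.

\begin{Lemma}\label{lm:trap}
Let the identity be a trap for $\calA_0$, and let $N$ be a neighbourhood of $\Gamma$. Then there are neighbourhoods $\Omega$ of $\calA_0$ and $N_0$ of $\Gamma$ such that, for every $\calA\in\Omega$, every run starting in $N_0$ stays in $N$.
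\end{Lemma}

\begin{proof}
Write $f_\calA$ for the objective function of $\calA$, and $v$ for the value of $f_{\calA_0}$ on $\Gamma$. Conjugation by $\Gamma$ maps plane rotations to plane rotations. Hence, every point of $\Gamma$ is a strict local maximizer from which all steps end in $\Gamma$. Choose a compact neighbourhood $N_1\subseteq N$ of $\Gamma$ such that $f_{\calA_0}<v$ on $N_1\setminus\Gamma$.

There is an open neighbourhood $N_2\subset N_1$ of $\Gamma$ such that, for $\calA$ near $\calA_0$, all steps from $N_2$ end in $N_1$. Otherwise, by compactness, a sequence of steps would converge to a step for $\calA_0$ that starts in $\Gamma$ and ends outside the interior of $N_1$.

Take $\gamma>0$ such that $f_{\calA_0}\leq v-3\gamma$ on $N_1\setminus N_2$. Let $N_0$ be the subset of $N_2$ where $f_{\calA_0}>v-\gamma$, and shrink $\Omega$ so that $|f_\calA-f_{\calA_0}|<\gamma$. Then $f_\calA$ is larger on $N_0$ than anywhere on $N_1\setminus N_2$. Steps do not decrease $f_\calA$, so a run from $N_0$ never leaves $N_2$.
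\end{proof}

\section{Traps for the tensor-trace maximization algorithm}\label{sec:als}

We look for a diagonalizable tensor with a stationary point of small trace and no direction of positive curvature. An arbitrarily small diagonal perturbation then turns this point into a trap. The difficult case is $d=3$, because there every entry of the tensor enters the Hessian. We use a classical Latin square over a field containing $\F_4$.

\begin{Lemma}\label{lm:latin}
Let $n=4^m$, $m\geq1$, and let $\omega\in\F_n$ satisfy $\omega^2+\omega+1=0$. For $p,q,r\in\F_n$ define
\begin{equation}\label{latin}
\calE_{pqr}=\begin{cases} n^{-1/2}, & p+\omega q+\omega^2r=0,\\ 0, & \text{otherwise}.\end{cases}
\end{equation}
Then $\calE$ is orthogonally equivalent to $\calI$, $\tr(\calE)=\sqrt n$, and $\|\diag(\calE)\|=1$. At the identity, $M_1=M_2=M_3=n^{-1/2}I$ and $H\leq0$.
\end{Lemma}

\begin{proof}
Let $\chi\colon\F_n\to\{1,-1\}$ be a nontrivial additive character. The vectors $h_\xi=(n^{-1/2}\chi(\xi r))_r$, $\xi\in\F_n$, form an orthonormal basis, and the orthogonality of characters gives
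\begin{equation}\label{fourier}
\calE=\sum_\xi h_\xi\otimes h_{\omega\xi}\otimes h_{\omega^2\xi}.
\end{equation}
Thus, $\calE$ is orthogonally equivalent to $\calI$. In the equation $p+\omega q+\omega^2r=0$ any two indices determine the third, and all triples $(r,r,r)$ are solutions. This gives the claims about the diagonal and the matrices $M_l$.

Let $X,Y,Z$ be skew-symmetric. For $a\in\F_n$ define vectors $x_a,y_a,z_a$ by
$$x_a(r)=X_{r+\omega a,\,r},\quad y_a(r)=Y_{r+a,\,r},\quad z_a(r)=Z_{r+\omega^2a,\,r}.$$
The characteristic is two and $\omega^3=1$. Therefore, each of the families
$$(r+\omega a,\ r+a,\ r),\quad (r+\omega a,\ r,\ r+\omega^2a),\quad (r,\ r+a,\ r+\omega^2a),\qquad r,a\in\F_n,$$
lists the support of $\calE$ exactly once. Using them for $B_3$, $B_2$, and $B_1$, respectively, we obtain
\begin{equation}\label{sos}
-\sqrt n\,H=\sum_a\big(\|x_a\|^2+\|y_a\|^2+\|z_a\|^2-2x_a^Ty_a-2x_a^Tz_a-2y_a^Tz_a\big).
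\end{equation}

Skew-symmetry means that
$$x_a(r+\omega a)=-x_a(r),\quad y_a(r+a)=-y_a(r),\quad z_a(r+\omega^2a)=-z_a(r).$$
Hence, the coefficients $h_\xi^Tx_a$, $h_\xi^Ty_a$, $h_\xi^Tz_a$ can be nonzero only if $\chi(\xi\omega a)$, $\chi(\xi a)$, $\chi(\xi\omega^2a)$, respectively, equals $-1$. The product of these three signs is $\chi(0)=1$. So, for every $\xi$ and $a$, at least one of the three coefficients vanishes. When~\eqref{sos} is expanded in the basis $h_\xi$, the term belonging to $(\xi,a)$ is the square of the difference of the other two coefficients. Thus, $H\leq0$.
\end{proof}

\begin{Theorem}\label{tm:als}
Let $d\geq3$, $n\geq4$, and
$$(t,s)=\begin{cases}(\sqrt n,\ 1), & d=3,\ n\text{ is a power of four},\\ (3\sqrt n,\ 3+3\log_4n), & d=3,\ n\text{ is not a power of four},\\ (0,\ 0), & d\geq4.\end{cases}$$
There is a tensor $\calE$, orthogonally equivalent to $\calI$, with the following property. For every $\epsilon>0$ there is a nonempty open set of tensors $\calA$ with $\|\calA-\calE\|<\epsilon$ and $f^*>n-\epsilon$ such that
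\begin{equation}\label{stall}
\tr(\calA^{(k)})<t+\epsilon,\quad \|\diag(\calA^{(k)})\|^2<s+\epsilon,\quad k\geq0,
\end{equation}
in every run of the ALS algorithm that starts near the identity or from the HOSVD initialization. Moreover, $\rho(n,3)\geq n/t$, and $\rho(n,d)=\infty$ for $d\geq4$.
\end{Theorem}

\begin{proof}
For $d=3$ write $n=\sum_jc_j4^j$ with $0\leq c_j\leq3$. Let $\calE$ be the block diagonal tensor containing $c_j$ copies of the tensor~\eqref{latin} of dimension $4^j$, where a block of dimension one is the number $1$. At the identity the matrices $M_l$ are diagonal and positive definite. The entries of $X,Y,Z$ outside the diagonal blocks enter~\eqref{hessian} only through $-Q_{M_l}$, so $H\leq0$ by Lemma~\ref{lm:latin}. We have $\|\diag(\calE)\|^2=\sum_jc_j\leq s$. Also, $\tr(\calE)=\sum_jc_j2^j\leq t$, because
$$\Big(\sum_jc_j2^j\Big)^2=\sum_jc_j2^j\Big(c_j2^j+2\sum_{i<j}c_i2^i\Big)\leq9\sum_jc_j4^j.$$

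For $d\geq4$ take $\calE=\sum_ie_{i+1}\otimes e_{i+2}\otimes\cdots\otimes e_{i+d}$, with indices modulo $n$. In a nonzero entry no index is repeated more than $\lceil d/4\rceil\leq d-3$ times. The value and the first two derivatives of $f$ at the identity involve only entries with at least $d-2$ equal indices, so they all vanish.

In both cases set $\calA_0=\calE+\calD$, where $\calD$ is diagonal with small positive entries $\delta_r$. Along the curve generated by skew-symmetric $X_1,\ldots,X_d$, the tensor $\calD$ adds nothing to the first derivative and adds $-\sum_{l,r}\delta_r\|X_le_r\|^2$ to the second. Hence, the identity is a strict local maximizer. No nonzero entry of $\calA_0$ has exactly $d-1$ equal indices. Therefore, a rotation $R(p,q,\phi)$ in one mode changes the trace by a positive multiple of $\cos\phi-1$, and the identity is a trap. As $\calD\to0$, its trace tends to $\tr(\calE)$ and $f^*$ tends to $n$. This proves the claims about $\rho$.

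Fix $\calD$ so small that the strict inequalities in the statement hold for $\calA_0$ at the identity. By continuity they hold for $\calA$ near $\calA_0$ at all points near $\Gamma$. Lemma~\ref{lm:trap} now gives~\eqref{stall} for all runs starting close enough to $\Gamma$.

It remains to locate the HOSVD initialization. No two nonzero entries of $\calA_0$ differ in exactly one index. Hence, in every mode the rows of the matricization are orthogonal, and row $r$ has squared norm $1+2\delta_r\calE_{r\ldots r}+\delta_r^2$. Choose the $\delta_r$ so that these numbers are distinct. Singular vectors of simple singular values are continuous up to sign. Thus, for $\calA$ near $\calA_0$, the HOSVD factors are close to $PD_1,\ldots,PD_d$ with a common permutation matrix $P$. The diagonal of $\calA_0$ is positive, so our choice of signs forces $D_1\cdots D_d=I$. The run therefore starts close to $\Gamma$.
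\end{proof}

This obstruction remains if the trace is replaced by the objective $\|\diag(\calS)\|^2$ from~\cite{Be21,MMVL08}. Take $\calE+\delta\calI$, with $\calE$ from~\eqref{latin} and $\delta>0$. At the identity all diagonal entries equal $n^{-1/2}+\delta$, and their first derivatives vanish. The Hessian of $\|\diag(\calS)\|^2$ is therefore $2(n^{-1/2}+\delta)$ times the Hessian of $f$. We get a strict local maximum whose value tends to $1$ as $\delta\to0$, while the global maximum tends to $n$.

\section{Traps for the structure-preserving algorithm}\label{sec:sym}

In this section all tensors are symmetric, and neighbourhoods are taken within the space of symmetric tensors. Let $d=3$. At a stationary point $\calS_{ppq}=\calS_{pqq}=M_{pq}$. After the rotation $R(p,q,\phi)$, the sum of the two affected diagonal entries is
\begin{equation}\label{g}
g(\phi)=\sigma_p(c^3-s^3)+\sigma_q(c^3+s^3)+6M_{pq}cs^2,\quad c=\cos\phi,\ s=\sin\phi.
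\end{equation}

The second-order condition is now $2B(X,X)\leq Q_M(X)$, which bounds $B$ only from above. To exploit this, we use an orthogonal matrix with a few large negative entries and with very small positive entries. Recall that for every prime power $q$ there is a projective plane of order $q$. Its incidence matrix $C$ is a zero-one matrix of size $n=q^2+q+1$ such that
$$C^TC=qI+J,\quad CJ=JC=(q+1)J.$$

\begin{Theorem}\label{tm:plane}
Let $q$ be a prime power and $n=q^2+q+1$. There are an orthonormal basis $w_1,\ldots,w_n$ and a symmetric third-order tensor $\calA_0$ such that the identity is a trap for $\calA_0$ and, with $\calT=\sum_iw_i\otimes w_i\otimes w_i$,
$$\|\calA_0-\calT\|\leq\frac{2}{\sqrt q}\|\calT\|,\quad 0<\tr(\calA_0)\leq\frac{8n}{q^{3/2}},\quad f_s^*\geq n\Big(1-\frac1q\Big).$$
Moreover, $\rho_s(n,3)\geq n^{3/4}/256$ for every $n\geq7$.
\end{Theorem}

\begin{proof}
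The number
$$\gamma=\frac{1}{q+1-\sqrt q}=\frac{q+1+\sqrt q}{n}\in(0,1)$$
satisfies $n\gamma^2-2(q+1)\gamma+1=0$. It follows that $W=(\gamma J-C)/\sqrt q$ is orthogonal and $WJ=J$. Let $w_i$ be its columns. The entries of $W$ take the two values $-a$ and $b$, where
$$a=\frac{1-\gamma}{\sqrt q}\in(0,1),\quad b=\frac{\gamma}{\sqrt q}\leq\frac{2}{q^{3/2}},\quad a+b=\frac1{\sqrt q}.$$
Hence, $W\circ W=(b-a)W+abJ$, and the matrix $(\calT_{prr})_{p,r}$ equals
\begin{equation}\label{MT}
W(W\circ W)^T=(b-a)I+abJ.
\end{equation}

Set $\calA_0=\calT+(a+2b)\calI$. Then $\|\calA_0-\calT\|=(a+2b)\|\calT\|$, and at the identity
$$M=3bI+abJ,\quad \sigma_r=(3+a)b\leq4b.$$
This gives the first two bounds. By~\eqref{MT}, $\sum_{r,i}W_{ri}^3=n(b-a+ab)\geq-na$, so
$$f_s(W)=n+(a+2b)\sum_{r,i}W_{ri}^3\geq n\big(1-(a+b)^2\big)=n\Big(1-\frac1q\Big).$$

A diagonal tensor does not contribute to $B$, because $X_{rr}=0$. Thus,
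$$B(X,X)=\sum_{r,i}W_{ri}(w_i^TXe_r)^2\leq b\|X\|^2,\quad Q_M(X)\geq3b\|X\|^2,$$
and the identity is a strict local maximizer. For every pivot pair, \eqref{g} reads
$$g(\phi)=2bc\big((3+a)c^2+3as^2\big).$$
Since $0<3a<3+a$, its only maximizer is $\phi=0$. So the identity is a trap.

For arbitrary $n\geq7$, let $q$ be the largest power of two with $n'=q^2+q+1\leq n$. Then $n\leq4n'$ and $n\leq6q^2$. Extend the tensor of dimension $n'$ by $n-n'$ diagonal entries equal to $3b$. The bounds on $B$ and $Q_M$ remain valid. For the new pivot pairs the last term in~\eqref{g} vanishes, and $\phi=0$ is again the only maximizer because both diagonal entries are positive. The trace is at most $4nb$, while $f_s^*\geq n'/2\geq n/8$. The ratio is at least $q^{3/2}/64\geq n^{3/4}/256$.
\end{proof}

By Lemma~\ref{lm:trap}, a loss of this order persists on an open set of symmetric tensors and starting points. In higher orders the loss has no bound.

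\begin{Proposition}
If $d\geq4$ and $n\geq4$, then $\rho_s(n,d)=\infty$.
\end{Proposition}

\begin{proof}
Let $\calT$ be the symmetric tensor with $\calT(x,\ldots,x)=x_1^{d-3}x_2x_3x_4$. Its trace function vanishes to second order at the identity, since no nonzero entry has $d-2$ equal indices. It also vanishes at every plane rotation, whose columns have at most two nonzero coordinates. Hence, for $\delta>0$, the identity is a trap for $\calT+\delta\calI$, with trace $n\delta$.

Now rotate $e_1$ towards $(e_2+e_3+e_4)/\sqrt3$ by a small angle $\theta>0$, fixing the orthogonal complement of this plane. The first column contributes $(\theta/\sqrt3)^3+O(\theta^5)$ to the trace function of $\calT$, and the others contribute $O(\theta^{d+1})$. Thus, $f_s^*$ has a positive limit as $\delta\to0$.
\end{proof}

The traps above are known to be reached only from particular starting points. We end this section by showing that random restarts are not a general remedy for the structure-preserving algorithm.

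\begin{Proposition}
Let $n\geq2$, $K=n/(18\ln n)$, and let $\calA$ be the symmetric tensor with $\calA(x,x,x)=x_1\|x\|^2-Kx_1^3$. Then $f_s^*\geq K-1$. If the starting matrix is Haar distributed, then with probability at least $1-2/n^2$ every run satisfies $\tr(\calA^{(k)})\leq\sqrt n$ for all $k$.
\end{Proposition}

\begin{proof}
If $y$ is the first row of $U$, then $f_s(U)=\sum_r(y_r-Ky_r^3)$. The choice $y=-e_1$ gives $K-1$. Suppose that
\begin{equation}\label{flat}
y_r^2\leq\frac{1}{3K},\quad 1\leq r\leq n.
\end{equation}
Then $f_s(U)\leq\sum_r|y_r|\leq\sqrt n$.

A step moves $(y_p,y_q)$ along a circle $\beta(\cos\theta,\sin\theta)$, where $K\beta^2\leq2/3$. In terms of $u=\cos\theta+\sin\theta$, it maximizes
$$\beta\big(1-\tfrac32K\beta^2\big)u+\tfrac12K\beta^3u^3.$$
For $\beta>0$ this function is strictly increasing in $u$, so both new coordinates equal $\beta/\sqrt2$. Hence, every step preserves~\eqref{flat}.

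A coordinate of a uniformly distributed unit vector exceeds $\tau>0$ in absolute value with probability at most $2e^{-n\tau^2/2}$, see \cite[Lemma~2.2]{Ball97}. Therefore, \eqref{flat} fails at the start with probability at most $2ne^{-n/(6K)}=2/n^2$.
\end{proof}

\section{Optimality proofs}\label{sec:opt}

We now prove the upper bounds in~\eqref{main1} and~\eqref{main2}. They must use second-order information. For instance, if $n\geq3$ and $\delta>0$, the ALS algorithm does not move from the identity on the tensor $\sum_ie_i\otimes e_{i+1}\otimes e_{i+2}+\delta\calI$, although the trace there is only $n\delta$.

Both proofs test the Hessian on the matrices
$$X_r(x)=xe_r^T-e_rx^T,\quad x\in\R^n.$$
We have $X_r(x)e_p=\delta_{pr}x-x_pe_r$, with the Kronecker symbol $\delta_{pr}$. For symmetric $M$ and $M_l$, direct expansion gives
\begin{align}
Q_M(X_r(x))&=M_{rr}\|x\|^2+x^TMx-2x_r(Mx)_r,\label{testQ}\\
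B_3(X_r(x),X_r(y))&=\calS(x,y,e_r)-y_r(M_1x)_r-x_r(M_2y)_r+(M_3(x\circ y))_r.\label{testB}
\end{align}

\subsection{Optimality of Theorem~\ref{tm:als}}

\begin{Theorem}\label{tm:upper}
Let $d=3$ and $n\geq3$. At every stationary point with $H\leq0$, and in particular at every local maximizer,
$$f^*\leq\frac{n}{n-2}\,(2\sqrt n+5)\,f.$$
\end{Theorem}

\begin{proof}
Varying one mode in~\eqref{hessian} shows that $Q_{M_l}\geq0$. Take $X=xy^T-yx^T$, where $x,y$ are orthonormal eigenvectors of $M_l$. It follows that any two eigenvalues of $M_l$ have a nonnegative sum. If there is an eigenvalue $-\nu<0$, all others are at least $\nu$, so $f=\tr(M_l)\geq(n-2)\nu$ and $\|M_l\|_*=f+2\nu$. In all cases,
\begin{equation}\label{nuclear}
\|M_l\|_*\leq\bar f\coloneqq\frac{n}{n-2}f.
\end{equation}
Taking $Z=0$ and both signs of $Y$ in~\eqref{hessian}, we also get
\begin{equation}\label{twomodes}
2|B_3(X,Y)|\leq Q_{M_1}(X)+Q_{M_2}(Y).
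\end{equation}

Choose orthogonal matrices $U,V,W$, with columns $u_i,v_i,w_i$, such that $f^*=\sum_i\calS(u_i,v_i,w_i)$. By~\eqref{testB},
\begin{align}
f^*&=\sum_{r,i}W_{ri}B_3(X_r(u_i),X_r(v_i))+\tr\big(U^TM_1(V\circ W)\big)\nonumber\\
&\qquad+\tr\big(V^TM_2(U\circ W)\big)-\tr\big(W^TM_3(U\circ V)\big).\label{split}
\end{align}
Each of the three traces has absolute value at most $\bar f$, by~\eqref{schur} and~\eqref{nuclear}.

Let $P=(M_1^2)^{1/2}$. Then $Q_{M_1}\leq Q_P$, and $2|(Pu_i)_r|\leq P_{rr}+u_i^TPu_i$ because $P$ is positive semidefinite. Thus, \eqref{testQ} gives
$$Q_{M_1}(X_r(u_i))\leq(1+|U_{ri}|)(P_{rr}+u_i^TPu_i).$$
All row and column sums of the matrix with entries $|W_{ri}|(1+|U_{ri}|)$ are at most $\sqrt n+1$. Therefore,
$$\sum_{r,i}|W_{ri}|\,Q_{M_1}(X_r(u_i))\leq2(\sqrt n+1)\tr(P)\leq2(\sqrt n+1)\bar f.$$
The same bound holds for $M_2$ and $v_i$. By~\eqref{twomodes}, the first sum in~\eqref{split} is at most $2(\sqrt n+1)\bar f$, which proves the theorem.
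\end{proof}

\subsection{Optimality of Theorem~\ref{tm:plane}}

For $f_s$, local maximality alone gives no guarantee. If $\calA=e_1\otimes e_1\otimes e_1$, then any orthogonal matrix with first row $-\one^T/\sqrt n$ is a local maximizer with negative trace. We need to use the fact that a step searches the whole circle of angles.

\begin{Lemma}\label{lm:pair}
Let $d=3$ and $n\geq2$. At a stable point of $f_s$ all $\sigma_p$ are nonnegative, and
$$|M_{pq}|\leq\tfrac54\sqrt{\sigma_p\sigma_q},\quad \|M\|\leq\tfrac54f_s.$$
\end{Lemma}

\begin{proof}
For $p\neq q$ the function~\eqref{g} satisfies $g(\phi)\leq\sigma_p+\sigma_q$ for all $\phi$. The angles $\pm\pi/2$ give $\sigma_p,\sigma_q\geq0$. Assume that $\sigma_p\geq\sigma_q$. For $0<t\leq1/2$ take $s=-\sqrt{1-t^2}$ and $c=\pm t$, with $cM_{pq}\geq0$. Then
$$\tfrac92|M_{pq}|t\leq6M_{pq}cs^2\leq\sigma_p(1-|s|^3+t^3)+\sigma_q(1+|s|^3+t^3)\leq2\sigma_pt^2+2\sigma_q.$$
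If $\sigma_q=0$, letting $t\to0$ gives $M_{pq}=0$. Otherwise, $t=\frac12\sqrt{\sigma_q/\sigma_p}$ gives $|M_{pq}|\leq\frac{10}{9}\sqrt{\sigma_p\sigma_q}$. The entrywise bound is trivial for $p=q$. Squaring and summing gives the bound on $\|M\|$.
\end{proof}

The second-order condition says that each slice of $-\calS$ is positive semidefinite, up to terms controlled by $M$. This alone would lead to a factor of order $n$. To reach $n^{3/4}$ we split a vector into its large and small coordinates, and use the symmetry of $\calS$ to treat the two parts by slices in different modes.

\begin{Theorem}\label{tm:symupper}
Let $d=3$ and $n\geq2$. At every stable point of $f_s$ we have $f_s^*\leq15\,n^{3/4}f_s$.
\end{Theorem}

\begin{proof}
For each $r$, let $N_r$ be the symmetric bilinear form with
$$N_r(x,x)=Q_M(X_r(x))-2B(X_r(x),X_r(x)).$$
It is positive semidefinite, since the point is a local maximizer. Put $\sigma=(\sigma_r)_r$. By~\eqref{testQ} and~\eqref{testB},
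\begin{equation}\label{slices}
2\calS(x,y,z)=F(x,y,z)-\sum_rz_rN_r(x,y),
\end{equation}
where
\begin{align*}
F(x,y,z)&=(\sigma^Tz)(x^Ty)+(\one^Tz)\,x^TMy\\
&\qquad+(x\circ z)^TMy+(y\circ z)^TMx-2z^TM(x\circ y).
\end{align*}
In particular, $N_r(e_r,e_r)=0$, and $N_r(e_p,e_p)=\sigma_p+\sigma_r-4M_{pr}$ for $p\neq r$. Lemma~\ref{lm:pair} implies
\begin{equation}\label{Ndiag}
N_r(e_p,e_p)\leq4(\sigma_p+\sigma_r),\quad 1\leq p,r\leq n.
\end{equation}

Fix $\tau>0$ and a unit vector $w$. Write $w=v+z$, where $v$ keeps the coordinates of absolute value greater than $\tau$, and $z$ keeps the others. Then
$$|z_p|\leq\tau,\quad |v_p|\leq w_p^2/\tau,\quad |\one^Tz|\leq|\one^Tw|+1/\tau.$$
By symmetry, $\calS(w,w,w)=\calS(w,w,z)+\calS(v,w,w)$. Hence, \eqref{slices} gives
\begin{equation}\label{fourterms}
2\calS(w,w,w)=F(w,w,z)+F(v,w,w)-\sum_rz_rN_r(w,w)-\sum_rw_rN_r(v,w).
\end{equation}

Define $\alpha(w)=\sum_p\sigma_pw_p^2$ and $\nu(w)=\sum_rN_r(w,w)$. The first sum in~\eqref{fourterms} has absolute value at most $\tau\nu(w)$. For the second one we use the Cauchy--Schwarz inequality for $N_r$, then~\eqref{Ndiag}, and then the concavity of the square root:
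\begin{align*}
|N_r(v,w)|&\leq\sum_p|v_p|\sqrt{N_r(e_p,e_p)N_r(w,w)}\\
&\leq\frac2\tau\sum_pw_p^2\sqrt{(\sigma_p+\sigma_r)N_r(w,w)}
\leq\frac2\tau\sqrt{(\alpha(w)+\sigma_r)N_r(w,w)}.
\end{align*}
Since $\sum_rw_r^2(\alpha(w)+\sigma_r)=2\alpha(w)$, it follows that
$$\sum_r|w_rN_r(v,w)|\leq\frac2\tau\sqrt{2\alpha(w)\nu(w)}.$$
The vectors $v$, $z$, $v\circ w$, and $z\circ w$ have norm at most one. Estimating term by term, we get
\begin{align}
|F(w,w,z)|+|F(v,w,w)|&\leq2\sum_p\sigma_p|w_p|+\big(2|\one^Tw|+\tau^{-1}+3\big)\|Mw\|\nonumber\\
&\qquad+3\|M(w\circ w)\|.\label{Fbound}
\end{align}

Now let $w_1,\ldots,w_n$ be an orthonormal basis with $f_s^*=\sum_i\calS(w_i,w_i,w_i)$, and sum~\eqref{fourterms} over this basis. We have
$$\sum_i\alpha(w_i)=f_s,\quad \sum_i\nu(w_i)=\sum_{r,p}N_r(e_p,e_p)\leq8nf_s.$$
So the terms containing $N_r$ contribute at most $(8n\tau+8\sqrt n/\tau)f_s$. Further on,
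$$\sum_i(\one^Tw_i)^2=n,\quad \sum_i\|Mw_i\|^2=\|M\|^2,\quad \sum_i\|M(w_i\circ w_i)\|^2\leq\|M\|^2,$$
where the last relation follows from~\eqref{schur}. By the Cauchy--Schwarz inequality, the terms~\eqref{Fbound} contribute at most $\sqrt n\,\big(2f_s+(8+\tau^{-1})\|M\|\big)$. Taking $\tau=n^{-1/4}$ and using Lemma~\ref{lm:pair}, we obtain
$$2f_s^*\leq\big(\tfrac{69}{4}n^{3/4}+12\sqrt n\big)f_s\leq30\,n^{3/4}f_s.$$
\end{proof}

This completes the proof of \eqref{main1}--\eqref{main3}. We have not determined the best constants. We also leave open whether an \emph{exactly} diagonalizable third-order tensor can have a non-diagonal trap.

\section{Numerical examples}\label{sec:numerical}

The numbers in this section are evaluations of the formulas above. They do not come from runs of a program.

The smallest instance of Lemma~\ref{lm:latin} has $n=4$. Label $0,1,\omega,\omega^2$ by $1,2,3,4$. Then $\calE_{pqr}=1/2$ if $r$ is the $(p,q)$ entry of
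$$\begin{bmatrix}1&4&2&3\\3&2&4&1\\4&1&3&2\\2&3&1&4\end{bmatrix},$$
and $\calE_{pqr}=0$ otherwise. For $\calA=\calE+10^{-3}\calI$ the identity is a trap with trace $2.004$ and relative off-norm $\off(\calA)/\|\calA\|\approx0.866$. The three bases in~\eqref{fourier} give trace $4.002$ and relative off-norm below $0.001$.

For Theorem~\ref{tm:plane} take $q=16$. Then $n=273$, $a=3/13$, $b=1/52$, and $\calA_0=\calT+\frac{7}{26}\calI$. The trap has trace $441/26\approx16.96$, whereas $f_s(W)\approx257.8$.

\begin{thebibliography}{10}
\bibitem{Ball97}
K. Ball:
\emph{An elementary introduction to modern convex geometry}.
In: Flavors of Geometry, MSRI Publications 31, Cambridge University Press, 1997, 1--58.
%
\bibitem{BNZ12}
T. Banica, I. Nechita, K. \.{Z}yczkowski:
\emph{Almost Hadamard matrices: general theory and examples}.
Open Syst. Inf. Dyn. 19(4) (2012) 1250024.
%
\bibitem{Be21}
E. Begovi\'{c}~Kova\v{c}:
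\emph{Convergence of a Jacobi-type method for the approximate orthogonal tensor diagonalization}.
arXiv:2109.03722.
%
\bibitem{BP21}
E. Begovi\'{c}~Kova\v{c}, A. Perkovi\'{c}:
\emph{Trace maximization algorithm for the approximate tensor diagonalization}.
arXiv:2111.01466.
%
\bibitem{Bou24}
N. Boumal:
\emph{Maximizing the 4-norm over orthogonal matrices has a benign landscape}.
Race to the Bottom, the OPTIM@EPFL blog, December 30, 2024.
%
\bibitem{Jin26}
D. Jin:
\emph{Local maxima of the entrywise $\ell_4$ norm on the orthogonal group}.
arXiv:2607.12431.
%
\bibitem{LUC18}
J. Li, K. Usevich, P. Comon:
\emph{Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization}.
SIAM J. Matrix Anal. Appl. 39(1) (2018) 1--22.
%
\bibitem{LUC19}
J. Li, K. Usevich, P. Comon:
\emph{On approximate diagonalization of third order symmetric tensors by orthogonal transformations}.
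Linear Algebra Appl. 576 (2019) 324--351.
%
\bibitem{MMMO17}
S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira:
\emph{Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality}.
Proceedings of the Conference on Learning Theory, 2017.
%
\bibitem{MMVL08}
C. D. Moravitz Martin, C. F. Van Loan:
\emph{A Jacobi-type method for computing orthogonal tensor decompositions}.
SIAM J. Matrix Anal. Appl. 30(3) (2008) 1219--1232.
%
\bibitem{MHG17}
C. Mu, D. Hsu, D. Goldfarb:
\emph{Greedy approaches to symmetric orthogonal tensor decomposition}.
arXiv:1706.01169.
%
\bibitem{Yang21}
Y. Yang:
\emph{On approximation algorithm for orthogonal low-rank tensor approximation}.
arXiv:2012.14594.
\end{thebibliography}
\end{document}
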